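# Redundancy-free Scheduling on a Fault-prone Parallel System with Numbered Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $m$ machines that crash and restart under adversarial control, lose their memory at every crash, and choose tasks by reading a passive repository. Known schedulers avoid executing a task twice only while about $\rho m^2$ tasks are pending, where $\rho$ is the ratio between the largest and the smallest task size in the queue. We ask whether this backlog is inherent in the system or comes from the way its tasks are named.

For deterministic schedulers that see only adversarial identifiers and the arrival order, $\Omega(\rho m^2)$ pending tasks are necessary. If the repository numbers the tasks consecutively, we show that $O(\rho m)$ suffice, which is optimal for constant $\rho$. The algorithm is deterministic and work-conserving, but it is not explicit and its constant is large. A second, explicit algorithm for numbered tasks may idle when the queue is short, and needs $5m^3+5m$ pending tasks whatever the task sizes and machine speeds. For numbered tasks of equal size and no speedup, the optimal additive loss in completed load is $\Theta(m)$ tasks.

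## 1 Introduction

Large computing platforms often let their machines pull work from a common queue, so that no scheduler has to track which machines are up. The price is that two machines may pick the same task. Fernández Anta, Georgiou, Kowalski and Zavou [2], and later Zavou and Fernández Anta [1], studied an extreme form of this design. The queue is a repository that reading does not alter. Machines do not communicate, and a restarted machine remembers nothing.

All the algorithms in these works avoid redundancy by spacing the machines along the queue. Among tasks of one size, machine $p$ takes the task in position $pm$. The other machines cannot move that task forward by $m$ positions before it is done, so $m^2$ pending tasks keep the machines apart. If the queue mixes sizes with ratio $\rho$, the spacing is multiplied by $\rho$. This reserve enters the additive term of the competitive bounds.

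In this paper we ask what happens if the repository stamps the tasks $1,2,3,\dots$ as they arrive. The stamp is independent of the machines, so the repository remains passive. The obvious use of the stamps fails: if machine $p$ serves the numbers congruent to $p$ modulo $m$, the class of a crashed machine grows without bound.

The stamps have another use. A missing number shows that a particular task was completed, so every task is also a write-once bit of shared memory. The difficulty is that each bit must be written by only one machine, and that the unused bits are pending tasks, which must be completed too.

**Related Work.** Georgiou and Kowalski [3] introduced the competitive analysis of dynamically injected tasks under crashes and restarts. They work in synchronous rounds, with a central scheduler or with messages.

The repository model comes from [2]. With speedup $s\ge\rho$, the algorithm given there has at most $\beta m^2+3m$ more pending tasks than the optimum, for a parameter $\beta\ge\rho$. The algorithms of [1] reach optimal completed-load ratios without speedup for finitely many sizes, using a reserve of at least $m^2$ tasks per size. Later work, such as that of Böhm et al. [4] for one machine, improves the ratios and the speedup. We know of no published improvement of the reserve.

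With read/write registers, the at-most-once problem [5] can be solved while leaving only $2m-2$ jobs undone [6]. Chlebus and Kowalski [7] assign an infinite sequence of integers exclusively and wait-free, leaving at most $m(m-1)$ unused. In these models a process can write many times before it commits to a job. Here its only way to write is to complete a job. Berger et al. [8] study memoryless workers that do not communicate, with the different goal of making few reassignments.

We borrow several ideas:

- Random probe sequences appear in Anderson and Woll [9] and in the musical chairs protocols of Afek et al. [10]. Unique neighbours are used for renaming in [7].
- Coding in write-once memory goes back to Rivest and Shamir [11], and our hash functions to Carter and Wegman [12].
- The contest in Section 4.2 follows the one-bit mutual exclusion algorithm of Burns and Lynch [13].
- Section 3 uses the standard Ramsey reduction to order-invariant algorithms [14].

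**Contributions.** The *threshold* of an algorithm is the number of pending tasks from which its machines neither idle nor duplicate work (Definition 1). Table 1 summarizes the results.

| What the machines see | Durations | Threshold |
|---|---|---|
| Identifiers and arrival order | ratio $\rho$ | $\le\lceil\rho\rceil m^2$ [2] |
| Identifiers and arrival order | ratio $\rho$ | $\ge m+\lceil\rho\rceil\binom m2$ [Th. 1] |
| Serial numbers | equal, or constant ratio | $\Theta(m)$ [Th. 2] |
| Serial numbers | known bound $\rho$ on the ratio | $O(\rho m)$ [Th. 2] |
| Serial numbers | arbitrary | $\le 5m^3+5m$ [Th. 3] |

*Table 1: Thresholds of deterministic algorithms that see neither task sizes nor arrival times.*

Theorem 1 is a short argument that sets the baseline. The main results are Theorems 2 and 3. The first removes a factor $m$, and the second removes the dependence on $\rho$. By Theorem 1, identifiers and arrival order alone allow neither improvement.

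Section 5 turns these thresholds into competitive bounds. With serial numbers and $s\ge\rho$, the additive term of [2] falls from $\Theta(\rho m^2)$ to $O(m\min\{\rho,m^2\})$.

## 2 Model and Definitions

We follow [1, 2]. There are $m\ge2$ machines, with ids $0,\dots,m-1$, and a repository with three instantaneous operations. *Inject* adds a task, *get* returns the pending tasks, and *inform* removes a completed task.

A machine repeatedly performs a get, executes a task, and informs the repository. A machine that declines to execute a task *waits*, and repeats its get when the repository changes. An algorithm is *work-conserving* if it waits only when no task is pending.

**Event ordering.** At each instant, informs come first, then injections, then gets. A bounded interval contains finitely many events.

**Tasks.** A task $\tau$ has a size $\pi(\tau)\in[\pi_{\min},\pi_{\max}]$, and $\rho=\pi_{\max}/\pi_{\min}$. With speedup $s\ge1$ it takes time $\pi(\tau)/s$. In Sections 3 and 4 the time unit is $\pi_{\min}/s$, so durations lie in $[1,\rho]$.

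**Machine Crashes and Restarts.** An adversary chooses all injections, crashes and restarts, keeping some machine alive at all times. A crash erases the memory of the machine and its progress on the current task. A machine may crash and restart at the same instant. Machines have no common clock.

**Serial Numbers.** A *numbered* repository gives the $x$-th injected task the number $x$, and a get also returns the number of injections so far. A machine therefore knows the set $S$ of completed tasks. We identify a task with its number, and write $[n]=\{1,\dots,n\}$.

**Efficiency Measures.** An *attempt* is one execution of a task by a machine. It is *running* from its get up to, but not including, its inform or crash. Two attempts *collide* if they concern the same task and one starts while the other is running. Two attempts that both finish the same task necessarily collide.

**Definition 1.** An algorithm has *threshold* $\theta$ if, in every execution,

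1. a machine that sees at least $\theta$ pending tasks starts an attempt at once, and
2. no two attempts that each start with at least $\theta$ tasks pending collide.

Every threshold is at least $m$, since all machines may start together with exactly $\theta$ tasks pending.

We write $N_t(X)$ for the set of tasks that algorithm $X$ has completed by time $t$. Its *completed load* $C_t(X)$ is their total size.

**Observation 1.** If an attempt starts at $t$ and is running at $t'$, then fewer than $\lceil\rho\rceil m$ tasks are completed in $(t,t']$.

Indeed, $t'-t<\rho$, and the informs of any one machine are at least one time unit apart. So each of the other $m-1$ machines contributes at most $\lceil\rho\rceil$ completions.

## 3 No Serial Numbers

**Theorem 1.** *Suppose that a get reveals only the identifiers of the pending tasks, in arrival order, and that the adversary chooses the identifiers from $\mathbb N$. Then every threshold of a deterministic algorithm is at least $m+\lceil\rho\rceil\binom m2$.*

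**Proof.** Let $\theta$ be a threshold. View each $\theta$-subset of $\mathbb N$ as a queue in increasing order. Colour it by the positions that the $m$ machines choose in it just after a restart. By Ramsey's theorem, all $\theta$-subsets of some infinite set $H$ have the same colour. The $m$ positions are distinct, so we may rename the machines to have $a_0<\dots<a_{m-1}$.

Suppose that $a_p-a_{p-1}\le\lceil\rho\rceil p$ for some $p\ge1$. Write this difference as $j_1+\dots+j_h$, with $1\le j_i\le p$ and $h\le\lceil\rho\rceil$. The adversary injects elements of $H$ in increasing order, starting with $\theta$ of them at time 0. The task $\tau$ initially in position $a_p$ has duration $\rho$, and all others have duration 1.

For $i=1,\dots,h$, machines $0,\dots,j_i-1$ restart at time $i-1$, complete one task each, and crash at time $i$. At time $i$ the adversary also injects $j_i$ tasks. Thus every get sees exactly $\theta$ tasks. All the completed tasks precede $\tau$, so at time $h$ the task $\tau$ is in position $a_{p-1}$.

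Machine $p$ starts at time $1-\varepsilon$ and chooses $\tau$. For small $\varepsilon>0$ it is still running at time $h$, because $\lceil\rho\rceil<1+\rho$. Machine $p-1$ restarts at time $h$ and also chooses $\tau$, which is a collision.

Hence $a_p-a_{p-1}\ge\lceil\rho\rceil p+1$ for every $p\ge1$. Summing over $p$ and using $1\le a_0$ and $a_{m-1}\le\theta$ gives the bound. ∎

## 4 Serial Numbers

In both algorithms of this section, a machine's choice depends only on its id and on the result of its last get. Losing memory in a crash is therefore harmless.

### 4.1 Bounded Size Ratio

We first show how the machines can share a fixed pool of cells. Throughout, $c=1000$.

**Lemma 1.** *For every integer $d\ge m$ there are maps $g_0,\dots,g_{m-1}$ that send each $D\subseteq[cd]$ with $|D|\le d$ to a cell $g_p(D)\in[cd]\setminus D$, such that*
$$g_p(D)\ne g_q(D')\qquad\text{whenever } p\ne q \text{ and } D\subseteq D'.$$

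**Proof.** Give each machine $p$ a word $\omega_p(1),\dots,\omega_p(4d)$ of independent uniform cells. For a vector $\lambda$ of $m$ positive integers, its *probes* are the pairs $(p,i)$ with $i\le\lambda_p$. The *value* of the probe $(p,i)$ is $\omega_p(i)$.

We claim that the words can be chosen so that every vector with $4d$ probes has more than $3d$ distinct values. If a vector fails, then at least $d$ of its probes repeat an earlier value. This has probability at most $\binom{4d}{d}(4/c)^d$. There are $\binom{4d-1}{m-1}\le\binom{4d}{d}\le(4e)^d$ such vectors. The total failure probability is at most $(64e^2/c)^d<2^{-d}$, which proves the claim. Fix such words.

Given $D$, start from $\lambda=(1,\dots,1)$. While there is a $p$ whose last probe $(p,\lambda_p)$ has a value that lies in $D$ or is shared with another probe, increase $\lambda_p$ by one for the least such $p$.

This process stops before there are $4d$ probes. A probe with an unshared value is either one of the $m$ last probes or has its value in $D$. So there are at most $2d$ such probes. With $4d$ probes there would then be at most $2d+(4d-2d)/2=3d$ distinct values, contrary to the claim.

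Let $\lambda(D)$ be the final vector, and put $g_p(D)=\omega_p(\lambda_p(D))$. This cell is not in $D$.

Now let $D\subseteq D'$. The process for $D$ never exceeds $\lambda(D')$ in any coordinate. Indeed, suppose that $\lambda\le\lambda(D')$ and $\lambda_p=\lambda_p(D')$. Then the last probe of $p$ has an unshared value outside $D'$, so $\lambda_p$ is not increased.

Hence $g_p(D)$ is the value of a probe of machine $p$ in $\lambda(D')$. The value $g_q(D')$ belongs to exactly one probe of $\lambda(D')$, and that is a probe of $q$. So the two cells differ. ∎

We call these maps a *dispenser with parameter $d$*. Given a set $Z$ of $cd$ tasks, we identify $Z$ with $[cd]$ in increasing order. The task *dispensed to $p$ from $Z$* is $g_p(S\cap Z)$.

A dispenser guarantees only that a fixed fraction of its pool is completed. Its leftovers are scattered over many pools, and the rest of the algorithm serves to collect them. For this, the machines write instructions into the queue using the following code.

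**Lemma 2.** *A set of size $6c^2d$ has $2^d$ subsets of size $cd$, any two of which share fewer than $d$ elements.*

The proof is in the Appendix.

**Special Notation & Terminology.** Let
$$d=\max\{\lceil\rho\rceil m,\,1000\},\qquad b=1+cd+6c^2d,\qquad T=m+16c^2b,\qquad U=T+2b.$$
Cut the serial numbers into consecutive *blocks* $B_1,B_2,\dots$ of length $b$. Block $B_r$ consists of the following parts, in order:

- one task, its *sentinel*;
- a set $W_r$ of $cd$ tasks;
- a set $M_r$ of $6c^2d$ tasks.

The tasks of $B_1,\dots,B_{r-1}$ are the *old* tasks of round $r$, and $O_r$ is the set of those that are currently pending.

Fix a prime $P$ with $2Ub<P\le4Ub$, and put $n=4cb$. We use the $P^2$ hash functions
$$h(x)=1+\big(((\alpha x+\beta)\bmod P)\bmod n\big),\qquad 0\le\alpha,\beta<P,$$
with values in $[n]$. A cell of $[n]$ is *empty* for a set of tasks if $h$ maps none of them to it.

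There are three kinds of *messages*. Each prescribes a task to machine $p$ until it is *fulfilled*.

- **Skip** is always fulfilled.
- **Oldest$(j)$**, for $m\le j\le U$, is fulfilled when $|O_r|<j$. Until then, $p$ takes the $(p+1)$-st oldest task of $O_r$.
- **Hash$(h)$** is fulfilled when the set $D$ of cells empty for $O_r$ has size at least $4b$. Until then, $p$ takes the oldest task of $O_r$ in cell $g_p(D)$, where $g$ is a dispenser with parameter $4b$.

For a set $G$ of old tasks, the message $\mathrm{msg}(r,G)$ is defined as follows.

- If $r$ is odd and $m\le|G|\le U$, it is Oldest$(|G|)$.
- If $r$ is even and some hash function leaves at most $2b$ cells empty for $G$, it is Hash$(h)$ for the first such $h$.
- Otherwise it is Skip.

There are at most $1+U+P^2\le10^{44}d^4\le2^d$ messages. Lemma 2 therefore gives each message $v$ a codeword $C_v\subseteq M_r$ of size $cd$. If $|S\cap M_r|\ge d$, then at most one codeword contains $S\cap M_r$, and we call its message the *decoded* one. Lemma 3 shows that it exists whenever it is needed.

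The *current round* is the largest $r$ with $B_r\cap S\ne\emptyset$, or 0 if $S$ is empty. The current round $r$ is *over* if one of the following holds:

- $r=0$;
- the sentinel of $B_r$ is completed;
- $|S\cap W_r|\ge d$, $|S\cap M_r|\ge d$, and the decoded message is fulfilled.

All rounds before the current one also count as over.

```
Algorithm 1: Sweep (for machine p)
On (re)start, repeat:
  Get; compute S and the current round r
  If round r is over:
      If B_{r+1} is fully injected:
          execute the task dispensed from W_{r+1}     // drain, round r+1
      Else execute the oldest pending task            // fallback
  Else if |S ∩ W_r| < d:
      execute the task dispensed from W_r             // drain, round r
  Else if |S ∩ M_r| < d:
      v ← msg(r, O_r)
      execute the task dispensed from C_v             // write, round r
  Else execute the task prescribed by the
      decoded message                                 // clean, round r
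  Inform
```

*Algorithm description.* A round has three phases. The *drain* phase outlasts all earlier attempts, so that the set of old pending tasks stops changing. Every machine then computes the same message, and the *write* phase records it in $M_r$. The record keeps the message readable while the *clean* phase changes the set from which it was computed.

Even rounds remove many old tasks by hashing. A small hash family cannot separate numbers that are arbitrarily far apart, so odd rounds remove one of the very oldest tasks. We call all attempts other than fallbacks *regular*.

Let $t_r$ be the first time at which either the sentinel of $B_r$ is completed or $|S\cap W_r|\ge d$. Round $r$ is *void* if its sentinel is completed by time $t_r$. Let $G_r$ be the value of $O_r$ at time $t_r$.

**Lemma 3.** *For every round $r\ge1$ that reaches $t_r$, the following hold.*

*(a) If the round is void, then $G_r=\emptyset$.*

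*(b) Otherwise, no fallback and no attempt of an earlier round is running at $t_r$. All write attempts of round $r$ use $v=\mathrm{msg}(r,G_r)$, and $v$ is the decoded message. From $t_r$ until the round is over, old tasks are completed only by its clean attempts.*

*(c) Once the round is over, it remains over.*

**Proof.** Call an attempt *earlier* if it belongs to a round before $r$, or is a fallback started while the current round is less than $r$. Earlier attempts start while no task of $B_r$ is completed. Until round $r$ is first over, every attempt is either earlier or belongs to round $r$.

An earlier attempt can concern a task of $B_r$ only by being a fallback on the sentinel. That fallback starts when no old task is pending. This proves (a).

In a round that is not void, at least $d\ge\lceil\rho\rceil m$ tasks of $W_r$ are completed between the start of any earlier attempt and $t_r$. By Observation 1, no earlier attempt is running at $t_r$, and none starts afterwards.

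Drain and write attempts of round $r$ touch only $W_r$ and $M_r$. Hence $O_r=G_r$ throughout the write phase, and all write attempts use $v$. So $S\cap M_r\subseteq C_v$ until the round is over, and (b) follows.

For (c), we need only consider times when $r$ is still the current round and its sentinel is pending. Attempts started after the round first became over are then drain attempts in $W_{r+1}$ or fallbacks. A fallback takes the oldest pending task, so it cannot take a task of $M_r$ while the sentinel is pending. The decoded message therefore remains $v$. A fulfilled message stays fulfilled because $O_r$ only shrinks. ∎

The first drain attempt of round $r$ starts only when $B_r$ is fully injected. It follows that every regular attempt is on a task that exists and is pending.

**Lemma 4.** *No two regular attempts collide.*

**Proof.** Suppose that attempt $a'$ of round $r$ starts while attempt $a$ of another machine is running. By Lemma 3, the round and phase of $a$ are not later than those of $a'$.

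If $a$ belongs to an earlier round, then Lemma 3(b) shows that $a'$ is a drain attempt. Its task lies in $W_r$, whereas the task of $a$ lies in an earlier block.

If the attempts belong to different phases of round $r$, their tasks lie in different sets among $W_r$, $M_r$ and the old tasks.

Finally, suppose that they belong to the same phase. Under Oldest, both see $O_r=G_r$ and take different positions in it. In every other case they use the same dispenser on the same pool, and the set $D$ seen by $a$ is contained in the one seen by $a'$. Lemma 1 gives them different cells, and hence different tasks. ∎

**Lemma 5.** *Once round $r$ is over, at most $U$ tasks of $B_1\cup\dots\cup B_r$ are pending.*

**Proof.** Let $q_r$ be the number of these tasks pending when round $r$ first becomes over. We prove by induction that $q_r\le U$ for all $r$, and that $q_r\le U-b$ for even $r$. We have $q_0=0$. The odd case follows from $q_r\le q_{r-1}+b$.

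Let $r\ge2$ be even. If $|G_r|<T$, then $q_r\le T+b=U-b$. So assume that $|G_r|\ge T$. The round is then not void.

*Fewer than $m$ tasks of $G_r$ lie outside the $2U$ blocks preceding $B_r$.* Put $r_0=r-2U-1$. There is nothing to prove if $r_0\le0$. Otherwise, suppose that at least $m$ tasks of $B_1\cup\dots\cup B_{r_0}$ are still pending at $t_r$.

Consider one of the $U$ odd rounds strictly between $r_0$ and $r$. It is not void. By induction, the number of its old pending tasks is between $m$ and $U$, so its message is of type Oldest. By Lemma 3(b), it completes one of the $m$ oldest pending tasks, and all of these lie in $B_1\cup\dots\cup B_{r_0}$.

These rounds thus remove at least $U$ of the $q_{r_0}\le U$ tasks left by round $r_0$. None would remain, which is a contradiction.

*Some hash function leaves at most $2b$ cells empty for $G_r$.* By the previous step, at least $T-m=16c^2b$ tasks of $G_r$ lie in an interval of length $2Ub<P$. For uniform $\alpha$ and $\beta$, their hash values are pairwise independent. Each equals a given cell with probability at least $\lfloor P/n\rfloor/P\ge1/(2n)$.

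The number of these tasks in a given cell therefore has mean at least $16c^2b/(2n)=2c$, and its variance is at most its mean. By Chebyshev's inequality, the cell is empty with probability at most $1/(2c)$. The expected number of empty cells is at most $n/(2c)=2b$.

So the message of round $r$ is of type Hash. Its clean phase raises the number of empty cells from at most $2b$ to at least $4b$, and therefore completes at least $2b$ old tasks. Thus $q_r\le q_{r-1}-2b+b\le U-b$. ∎

**Theorem 2.** *With a numbered repository and a known bound $\rho$ on the ratio of durations, Sweep is work-conserving and has threshold $U+b=O(\rho m)$. If its fallbacks are replaced by waiting, it has the same threshold and no attempts ever collide.*

**Proof.** A fallback starts only when round $r$ is over and $B_{r+1}$ is not fully injected. By Lemma 5, fewer than $U+b$ tasks are then pending. Lemma 4 covers all other attempts. None of the lemmas requires that fallbacks actually be executed. ∎

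The proof also allows machines to do unrelated work between attempts. So if sizes are visible and the repository keeps one counter per size, each size can run its own copy of Sweep with $\rho=1$. This gives the per-size guarantee of [1, Lemma 1] with $O(m)$ pending tasks in place of $m^2$, however the machines choose among the sizes.

### 4.2 Arbitrary Size Ratio

We now drop Observation 1. Attempts may last for arbitrary positive times, which may differ between machines. No amount of draining now ensures that an old attempt has ended. Instead, the machines compete for groups of tasks, and the winner leaves untouched every task that another machine might still be executing.

**Special Notation & Terminology.** Cut the serial numbers into consecutive *rows* of $3m$ tasks. For each machine $p$, row $r$ contains an *entry* $e(r,p)$, a *withdrawal* $w(r,p)$ and a *mark* $z(r,p)$. The entry and the withdrawal are the *tickets* of $p$. A row is:

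- *fresh* if none of its tasks is completed;
- *contested* if it is not fresh and none of its marks is completed;
- *owned* if some, but not all, of its marks are completed;
- *finished* if all its marks are completed.

Contested and owned rows are *open*. Machine $p$ is a *candidate* in a contested row $r$ if $e(r,p)$ is completed and $w(r,p)$ is not. The *owner* of an owned row $r$ is the machine $p$ for which $z(r,p)$ is completed and $z(r,(p-1)\bmod m)$ is not. Lemma 6 shows that the owner is unique.

Let $K=m^2+1$. Machine $q$ is *behind* row $r$ if at least $K$ earlier rows contain an uncompleted ticket of $q$. A machine that is not behind $r$ never becomes behind $r$.

```
Algorithm 2: Rows (for machine p)
On (re)start, repeat: get; apply the first rule that fits,
to the lowest row r that it fits; inform.
  1. p and some q < p are candidates in r: execute w(r,p).
  2. p is the only candidate in r: execute z(r,p).
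  3. p owns r:
       if r has a pending ticket of a machine behind r,
           execute the oldest such ticket;
       else execute the first pending mark among
           z(r,p+1), z(r,p+2), ... (indices mod m).
  4. r is finished and has a pending ticket of p:
       execute the oldest such ticket.
  5. r is the first fresh row, r is fully injected,
       and p is not behind r: execute e(r,p).
If no rule fits, wait.
```

*Algorithm description.* Machines enter a row, and those with larger ids withdraw. A candidate left alone wins by completing its mark. It then completes the tickets of the machines that are far behind, and finally the remaining marks. The tickets that it leaves are later completed by their holders. A machine that cannot yet win a row moves on to another one.

By rule 5, the rows that are not fresh form a prefix of the rows, and they are fully injected.

**Lemma 6.** *Each row has at most one owner during an execution, and no two attempts collide.*

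**Proof.** Until a mark of row $r$ is completed, its tickets are attempted only by their holders. So while $p$ runs a rule 2 attempt on a contested row, it remains a candidate there. No other machine can start a rule 2 attempt on that row in the meantime.

Consequently, when the first mark $z(r,p)$ is completed, no other rule 2 attempt on $r$ is running, and none starts later. From then on only $p$ attempts marks of $r$, in cyclic order. It is the unique owner until the row is finished, and there are no collisions on marks.

A ticket of $q$ in row $r$ can be attempted only by $q$ and by the owner. If $q$ attempts it under rule 4, the owner has already ended its last attempt under rule 3.

Suppose that $q$ attempts it under rule 1 or rule 5. This attempt starts before the row has an owner. By then $q$ has started an entry into $r$, at a time when it was not behind $r$. So $q$ is never again behind $r$, and the owner never takes its tickets in this row. ∎

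**Lemma 7.** *At any time, at most $m^2$ rows are open.*

**Proof.** We first show that two machines $p<q$ are never both candidates in three rows $r_1<r_2<r_3$. Suppose that they are. Each machine enters rows in increasing order, and has been a candidate in these three rows ever since it entered them.

Machine $p$ had completed its entry into $r_1$ when it started its entry into $r_2$, and $r_2$ was fresh at that time. Machine $q$ started its entry into $r_3$ later, since $r_2$ was by then no longer fresh. At that moment both machines were candidates in $r_1$. So rule 1 applied to $q$, which contradicts its use of rule 5.

Say that $p$ is *involved* in a row if it is a candidate there or owns it. Every open row involves some machine, since the smallest machine that has entered a contested row cannot have withdrawn. Involvement begins with an entry, and it never resumes once it has ended.

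When $p$ starts an entry, rules 1–3 do not apply to it. So it owns no row, and every row that involves it has a candidate $q>p$. By the first part of the proof, there are at most $2(m-1-p)$ such rows. The entry adds at most one more. Hence the number of open rows is at most
$$\sum_{p=0}^{m-1}\big(2(m-1-p)+1\big)=m^2.\qquad∎$$

**Lemma 8.** *For each machine $q$, at most $K$ finished rows contain a pending ticket of $q$.*

**Proof.** Suppose that $K+1$ finished rows do, and let $r$ be the highest of them. When the owner of $r$ started its successful attempt on the last mark, $q$ was behind $r$ and had a pending ticket in it. Rule 3 would have selected a ticket instead of the mark. ∎

**Theorem 3.** *With a numbered repository and arbitrary durations, Rows has threshold $5m^3+5m$, and no attempts ever collide.*

**Proof.** Lemma 6 excludes collisions. Let $f$ be the first fresh row. If $p$ is behind $f$, then by Lemma 7 one of the $K$ earlier rows with a pending ticket of $p$ is finished, so rule 4 fits.

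Hence a machine waits only if row $f$ is not fully injected. In that case, Lemmas 7 and 8 show that the number of pending tasks is less than
$$3m\cdot m^2+2mK+3m=5m^3+5m.\qquad∎$$

## 5 Completed Load

The comparison of speeds in the next theorem follows [1, 2]. We include it to make the role of the threshold explicit. Both proofs of this section are in the Appendix.

**Theorem 4.** *Let ALG have threshold $\theta$ and run with speedup $s$. Let $X$ be any offline algorithm without speedup, facing the same adversary. At every time $t$:*

*(a) if $s\ge\rho$, then $|N_t(\mathrm{ALG})|\ge|N_t(X)|-\theta-2m$;*

*(b) if $s\ge1+\rho$, then $C_t(\mathrm{ALG})\ge C_t(X)-(\theta+3m)\pi_{\max}$.*

With a numbered repository, Theorems 2 and 3 allow $\theta=O(m\min\{\rho,m^2\})$ in both statements. For equal sizes, the resulting bound is tight.

**Theorem 5.** *Suppose that the repository is numbered, all tasks have size $\pi$, and $s=1$. Then Sweep satisfies $C_t(\mathrm{Sweep})\ge C_t(X)-O(m)\pi$ for every offline $X$ and every $t$. Every deterministic algorithm can be forced to trail an offline algorithm by $\lfloor m/4\rfloor\pi$.*

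## 6 Conclusions

Consecutive numbering lets machines without memory or communication use the completed tasks to coordinate. For a constant size ratio, it reduces the backlog needed to avoid redundancy from $\Theta(m^2)$ to $\Theta(m)$. For arbitrary durations, it makes a bounded backlog possible, which identifiers and arrival order alone do not.

Three limitations remain. First, for unbounded $\rho$ we have only the bounds $\Omega(m)$ and $O(m\min\{\rho,m^2\})$. Second, Theorem 2 is asymptotic: our unoptimized constant is about $10^{14}$, and the dispenser is obtained by the probabilistic method. Third, Theorem 1 uses identifiers from an infinite set and hides sizes and arrival times. We do not know whether short but non-consecutive identifiers suffice for a linear threshold.

## A Omitted Proofs

**Proof of Lemma 2.** This is the Gilbert–Varshamov argument. Identify the ground set with $[cd]\times[6c]$, and consider the graphs of functions from $[cd]$ to $[6c]$. The fraction of functions that agree with a given one in at least $d$ places is at most
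$$\binom{cd}{d}(6c)^{-d}\le(e/6)^d<2^{-d}.$$
A greedy choice therefore yields $2^d$ functions that pairwise agree in fewer than $d$ places. ∎

**Proof of Theorem 4.** If ALG has fewer than $\theta$ tasks pending at time $t$, both statements are immediate.

Otherwise, let $t_0$ be the least time such that ALG has at least $\theta$ tasks pending throughout $[t_0,t]$. Just before $t_0$ it had fewer than $\theta$. So in completions before $t_0$, the algorithm $X$ leads by at most $\theta$ tasks and by at most $\theta\pi_{\max}$ load.

Call an attempt of ALG *late* if it starts at or after $t_0$ and finishes by $t$. By Definition 1, late attempts concern distinct tasks. None of these tasks was completed before $t_0$.

For each machine, split its alive time in $[t_0,t]$ into maximal crash-free intervals $J$. At most one of them continues a period that began before $t_0$, and we call it *exceptional*. In every other interval, ALG works without pause from the left endpoint, and $X$ completes load at most $|J|$.

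(a) Each attempt of ALG lasts at most $\pi_{\min}$. In a non-exceptional interval there are thus at least $\lfloor|J|/\pi_{\min}\rfloor$ late attempts, and $X$ completes at most that many tasks. In an exceptional interval, the attempts already in progress at $t_0$ cost ALG at most one late attempt and give $X$ at most one extra task. Summing over the machines gives the loss $2m$.

(b) Consider a non-exceptional interval. If $|J|<\pi_{\min}$, then $X$ completes nothing in it. Otherwise the late attempts in $J$ have total size at least
$$s|J|-\pi_{\max}\ge|J|+\rho\pi_{\min}-\pi_{\max}=|J|.$$
In an exceptional interval they have total size at least $|J|-2\pi_{\max}$, while $X$ completes load at most $|J|+\pi_{\max}$. Summing over the machines gives the loss $3m\pi_{\max}$. ∎

**Proof of Theorem 5.** The upper bound is Theorem 4(a) together with Theorem 2, for $\rho=1$.

For the lower bound, let $j=\lfloor m/4\rfloor\ge1$ and inject $2j$ tasks at time 0. Each machine, if alive at time 0, either chooses one of them or waits. Its decision does not depend on which other machines are alive.

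Consider the machines that wait, together with those that choose one of the $j$ most popular tasks. There are at least $m/2\ge2j$ of them. The adversary keeps exactly $2j$ of these machines alive. By time $\pi$ the algorithm has completed at most $j$ tasks, while an offline algorithm has completed all $2j$. ∎
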